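\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{A Simpler Proof for Structured John Ellipsoid Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The John Ellipsoid of a convex body is the ellipsoid of largest volume inside it. For a symmetric polytope $\{x\in\R^d:\|Ax\|_\infty\le1\}$ with $n$ constraints, Cao, Li, Song, Yang and Zhou [NeurIPS 2025] compute a $(1+\epsilon)$-approximation in $O(\epsilon^{-1}\log(n/d))$ iterations, each of cost $\widetilde O(\epsilon^{-1}\nnz(A)+\epsilon^{-2}d^\omega)$. We give a short, elementary proof of this theorem. Our algorithm samples $O(d/\epsilon)$ rows in proportion to their current weights, reweights every row by its leverage score against the sample, and outputs the average of the samples. The analysis consists of a symmetry argument and scalar inequalities. It needs no matrix concentration, no subspace embedding and no external leverage score routine. It also lowers the term $\epsilon^{-2}d^\omega$ to $\epsilon^{-1}d^\omega$. We include a direct proof of the companion bound of $O(n\tau^2)$ per iteration for matrices of treewidth $\tau$.
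\end{abstract}

\section{Introduction}

John's theorem~\cite{John48} says that a symmetric convex body in $\R^d$ lies between its largest inscribed ellipsoid and the $\sqrt d$-dilate of that ellipsoid. Finding this ellipsoid is a standard rounding step in optimization and sampling, and is dual to D-optimal design~\cite{Tod16}. Throughout, the body is
\[
P:=\{x\in\R^d:-\mathbf 1_n\le Ax\le\mathbf 1_n\},\qquad A\in\R^{n\times d}\text{ of rank }d.
\]

Cohen, Cousins, Lee and Yang~\cite{CCLY19} showed that $O(\epsilon^{-1}\log(n/d))$ steps of a fixed-point iteration give a $(1+\epsilon)$-approximation. Cao, Li, Song, Yang and Zhou~\cite{CLS25} then made each step fast when $A$ is sparse or has small treewidth. We reprove both of their theorems. The new argument concerns the first.

\subsection{Algorithm in Nearly Input-Sparsity Time}

\begin{theorem}[Main result I, input-sparsity time]\label{thm:main}
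Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. There is a randomized algorithm which, on input $A$, returns an ellipsoid $Q$ such that with probability at least $1-\delta$,
\begin{align}\label{eq:round}
\frac1{\sqrt{1+\epsilon}}\cdot Q\subseteq P\subseteq\sqrt d\cdot Q.
\end{align}
It performs $O(\epsilon^{-1}\log(n/d))$ iterations, each in time $O(\epsilon^{-1}(\nnz(A)+d^\omega)\log(d/\delta))$. With a different parameter choice it performs $O(\epsilon^{-1}\log(n/\delta))$ iterations, each in time $O(\epsilon^{-1}(\nnz(A)+d^\omega))$.
\end{theorem}

The first pair of bounds implies \cite[Theorem~1.1]{CLS25}; see Table~\ref{tab:cmp}. We attain it with a different and simpler algorithm than theirs. The only outside results in the proof are fast Gaussian elimination (Fact~\ref{fac:la}), two moments of the $\chi^2$ distribution (Fact~\ref{fac:chi}), and textbook scalar inequalities.

\begin{table}[ht]
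\centering
\caption{Bounds for the guarantee \eqref{eq:round}, up to constants. Here $\widetilde O$ hides $\log(d/\delta)$.}\label{tab:cmp}
\smallskip
\begin{tabular}{|l|l|l|}\hline
\textbf{References}&\textbf{\#Iters.}&\textbf{Cost per iter.}\\\hline
\cite{CCLY19}, exact iteration&$\epsilon^{-1}\log(n/d)$&$nd^2$\\\hline
\cite{CLS25}&$\epsilon^{-1}\log(n/d)$&$\widetilde O(\epsilon^{-1}\nnz(A)+\epsilon^{-2}d^\omega)$\\\hline
Theorem~\ref{thm:main}&$\epsilon^{-1}\log(n/d)$&$\widetilde O(\epsilon^{-1}\nnz(A)+\epsilon^{-1}d^\omega)$\\\hline
Theorem~\ref{thm:main}&$\epsilon^{-1}\log(n/\delta)$&$\epsilon^{-1}\nnz(A)+\epsilon^{-1}d^\omega$\\\hline
\cite{CLS25}, Theorem~\ref{thm:tw}&$\epsilon^{-1}\log(n/d)$&$n\tau^2$\\\hline
\end{tabular}
\end{table}

\subsection{Algorithm for Small Treewidth}

\begin{theorem}[Main result II, small treewidth]\label{thm:tw}
Let $\epsilon\in(0,1)$, and let the dual graph of $A$ have treewidth at most $\tau$, where $\tau\ge1$. A deterministic algorithm finds an ellipsoid satisfying \eqref{eq:round} in $O(\epsilon^{-1}\log(n/d))$ iterations, each in time $O(n\tau^2)$.
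\end{theorem}

This is \cite[Theorem~1.2]{CLS25}. As there, the one-time cost of finding a decomposition of width $\tau$ is not counted. Our proof of this theorem only assembles known ideas.

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:form} reduces \eqref{eq:round} to a condition on weights. Section~\ref{sec:overview} explains the approach and states the algorithms. Sections~\ref{sec:sparse} and~\ref{sec:tw} prove the two theorems, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:related} discusses further related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The rows of $A$ are $a_1^\top,\dots,a_n^\top$, and $A_I$ is the submatrix with rows in $I\subseteq[n]$. Zero rows do not affect $P$, so we discard them. Thus $n$ is at most $\nnz(A)$, the number of nonzero entries. For $w\in\R^n_{\ge0}$ let
\[
H(w):=A^\top\diag(w)A=\sum_{i=1}^nw_ia_ia_i^\top.
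\]
We write $S^+$ for the pseudoinverse of $S$. Logarithms are natural. Time counts exact operations on real numbers, including roots and uniform or Gaussian draws. We let $\omega>2$ be any exponent such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$.

\begin{fact}[Fast Gaussian elimination~\cite{BH74,IMH82}]\label{fac:la}
Given a $d\times d$ matrix, in time $O(d^\omega)$ one can find a maximal linearly independent set of its columns, and its inverse if it has one.
\end{fact}

If $C$ consists of such columns of a nonzero $S\succeq0$, then $S^+=C(C^\top SC)^{-1}C^\top$. So $S^+$ also costs $O(d^\omega)$.

\begin{fact}\label{fac:chi}
If $\xi$ is the average of the squares of $s>2$ independent standard Gaussians, then $\E[\xi]=1$ and $\E[1/\xi]=1/(1-2/s)$.
\end{fact}

\subsection{Leverage Score}

We work with the reciprocal of $a_i^\top S^{-1}a_i$. Its variational form, familiar from optimal design~\cite{Puk06}, also makes sense for singular $S$.

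\begin{definition}
For $S\succeq0$ and $i\in[n]$, let $r_i(S):=\min\{x^\top Sx:\ a_i^\top x=1\}$.
\end{definition}

\begin{lemma}[Folklore]\label{lem:r}
Let $S,S'\succeq0$ and $t\ge0$.
\begin{itemize}
\item Part 1. $r_i(tS)=t\,r_i(S)$ and $r_i(S+S')\ge r_i(S)+r_i(S')$. In particular, $r_i$ is concave.
\item Part 2. $r_i(S)=1/(a_i^\top S^+a_i)$ if $a_i\in\range(S)$, and $r_i(S)=0$ otherwise.
\item Part 3. $a_i^\top(S+a_ia_i^\top)^+a_i=1/(1+r_i(S))$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1 holds for any minimum of linear functions of $S$. If $a_i\notin\range(S)$, some $x\in\ker S$ has $a_i^\top x=1$, so $r_i(S)=0$. Otherwise $a_i=Su$ with $u=S^+a_i$, and Cauchy--Schwarz gives $(a_i^\top x)^2=(u^\top Sx)^2\le(a_i^\top S^+a_i)(x^\top Sx)$, with equality for multiples of $u$. This proves Part 2. By definition $r_i(S+a_ia_i^\top)=r_i(S)+1>0$, so Part 2 implies Part 3.
\end{proof}

\subsection{Treewidth}\label{sub:tw}

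The \emph{dual graph} of $A$ has vertex set $[d]$, and joins two columns if some row is nonzero in both. (Grouping rows into blocks, as \cite{CLS25} allows, only adds edges, so that case is covered too.) We use treewidth in its elimination form~\cite{Bod98}. A graph has treewidth at most $\tau$ if and only if it has a supergraph $F$ on the same vertices, and a vertex ordering, such that the later $F$-neighbors of each vertex form a clique of $F$ of size at most $\tau$. For Theorem~\ref{thm:tw} we fix such an $F$ and number the columns in this order.

\section{Problem Formulation}\label{sec:form}

\begin{definition}[$(1+\epsilon)$-approximation]\label{def:approx}
A vector $v\in\R^n_{\ge0}$ is a $(1+\epsilon)$-approximation if $\sum_iv_i=d$ and $r_i(H(v))\ge1/(1+\epsilon)$ for every $i\in[n]$.
\end{definition}

By Part 2 of Lemma~\ref{lem:r}, this is the condition $a_i^\top H(v)^{-1}a_i\le1+\epsilon$ of \cite{CCLY19,CLS25}. Our algorithms return $v$, which represents an ellipsoid as follows.

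\begin{lemma}[Rounding, as in \cite{CCLY19}]\label{lem:round}
If $v$ is a $(1+\epsilon)$-approximation, then $Q:=\{x:x^\top H(v)x\le1\}$ is an ellipsoid satisfying \eqref{eq:round}.
\end{lemma}
\begin{proof}
The definition of $r_i$ gives $x^\top H(v)x\ge r_i(H(v))(a_i^\top x)^2$ for all $i$ and $x$. Hence
\[
\frac{\|Ax\|_\infty^2}{1+\epsilon}\le x^\top H(v)x=\sum_iv_i(a_i^\top x)^2\le d\,\|Ax\|_\infty^2 .
\]
These are the two inclusions. The first inequality also shows that $H(v)\succ0$.
\end{proof}

\section{Technical Overview}\label{sec:overview}

\subsection{Overview of Previous Work}

The iteration of \cite{CCLY19} is $w_i\gets w_i\cdot a_i^\top H(w)^{-1}a_i$, and its output is the average of the iterates. The algorithm of \cite{CLS25} simulates each step. It calls an input-sparsity routine to estimate the leverage scores of $\diag(w)^{1/2}A$, and samples rows by those scores. The matrix Chernoff bound shows that the sample is a $(1\pm\epsilon)$ spectral approximation of $H(w)$. A Gaussian sketch then estimates the quadratic forms. The analysis also imports from \cite{CCLY19} the convexity of $\log(a_i^\top H(w)^{-1}a_i)$ and high moment bounds for the sketching error. Finally it must bound the total weight, in order to renormalize.

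\subsection{Algorithm in Nearly Input-Sparsity Time}

\paragraph{Averaging the samples.} We output the average of the \emph{samples} instead of the average of the weights. A sample then has no need to approximate $H(w)$, and it may even be singular. The total output weight is exactly $d$ by construction.

\paragraph{Sampling by weight.} Draw $N\approx d/\epsilon$ rows with probabilities proportional to $w$, and let $S$ be the sum of their outer products. Multiply $w_i$ by $1/(1+r_i(S))$, the leverage score that row $i$ would have if it joined the sample. A further random row is one of $N+1$ exchangeable rows whose scores sum to at most $d$. So the expected total weight is multiplied by at most $d/N$. No single weight exceeds the total, and therefore, over many iterations, the geometric mean of $1+r_i(S)$ is at least about $N/d$ for every $i$. Concavity passes this bound to the average sample. After scaling by $d/N$, the added $1$ costs only $O(\epsilon)$.

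Sampling by weight and comparing single weights with the total is the scheme of Clarkson's linear programming algorithm~\cite{Cla95}. The exchangeability bound for leverage scores is due to Cohen, Lee, Musco, Musco, Peng and Sidford~\cite[Theorem~1]{CLM15}, and the telescoping is that of \cite{CCLY19}. Our contribution is to combine them so that no spectral approximation is needed.

\paragraph{Sketching.} As in \cite{SS11,CCLY19}, we estimate the scores with a random sketch. Each iteration of Algorithm~\ref{alg:main} uses the geometric mean of $q$ independent trials. The choice $q=1$ gives our best total time. The choice $q\approx\log(d/\delta)$ brings the iteration count down to that of \cite{CLS25}. The other parameters are
\begin{align}\label{eq:param}
N:=\Big\lceil\frac{6d}\epsilon\Big\rceil,\qquad
s:=\Big\lceil\frac{12}\epsilon\Big\rceil,\qquad
\Lambda:=\log\frac nd+\frac2q\log\frac{2n}\delta,\qquad
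T:=\Big\lceil\frac{6\Lambda}\epsilon\Big\rceil.
\end{align}

\begin{algorithm}[ht]
\caption{John Ellipsoid by averaging samples}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Trial}{$w$}
\State Draw $N$ independent indices from the distribution $w/\|w\|_1$
\State $c_i\gets$ the number of times $i$ was drawn, for $i\in[n]$
\State $S\gets H(c)$
\State $Y\gets S^+A^\top\diag(c)^{1/2}G$, where $G\in\R^{n\times s}$ has independent $\mathcal N(0,1)$ entries
\For{$i=1\to n$}
\State $y_i\gets\|Y^\top a_i\|_2^2/s$
\State $m_i\gets y_i/(1+y_i)$ if $a_i\in\range(S)$, and $m_i\gets1$ otherwise
\EndFor
\State\Return $(c,m)$ \Comment{$m_i$ estimates $1/(1+r_i(S))$}
\EndProcedure
\Statex
\Procedure{AverageSamples}{$A,\epsilon,\delta,q$}\Comment{Parameters in Eq.~\eqref{eq:param}}
\State $w_0\gets\mathbf 1_n$
\For{$k=1\to T$}
\State $(c_{k,j},m_{k,j})\gets\textsc{Trial}(w_{k-1})$, independently for $j\in[q]$
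\State $w_{k,i}\gets w_{k-1,i}\cdot(\prod_{j=1}^qm_{k,j,i})^{1/q}$, for $i\in[n]$
\EndFor
\State\Return $v\gets\frac d{NqT}\sum_{k=1}^T\sum_{j=1}^qc_{k,j}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for Small Treewidth}

Here we run the exact iteration of \cite{CCLY19} (Algorithm~\ref{alg:exact}), as \cite{CLS25} does. They solve one triangular system per row along an elimination tree. We instead note that an iteration reads $H(w)^{-1}$ only on the diagonal and on the edges of $F$. The classical recurrence of \cite{TFC73,ET75} computes exactly these entries.

\begin{algorithm}[ht]
\caption{Exact fixed-point iteration~\cite{CCLY19}}\label{alg:exact}
\begin{algorithmic}[1]
\Procedure{ExactIteration}{$A,\epsilon$}
\State $T\gets1+\lfloor\log(n/d)/\log(1+\epsilon)\rfloor$ and $w_0\gets(d/n)\cdot\mathbf 1_n$
\For{$k=1\to T-1$}
\State $w_{k,i}\gets w_{k-1,i}\cdot a_i^\top H(w_{k-1})^{-1}a_i$, for $i\in[n]$
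\EndFor
\State\Return $v\gets\frac1T\sum_{k=0}^{T-1}w_k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Analysis of Input-Sparsity Algorithm}\label{sec:sparse}

Section~\ref{sub:time} bounds the cost of a trial, and Section~\ref{sub:trial} bounds its expected effect. Section~\ref{sub:tele} multiplies these bounds over all trials. Section~\ref{sub:correct} deduces Theorem~\ref{thm:main}.

\subsection{Running Time of Input-Sparsity Algorithm}\label{sub:time}

\begin{lemma}[Running time]\label{lem:time}
An iteration of Algorithm~\ref{alg:main} takes time $O(q\epsilon^{-1}(\nnz(A)+d^\omega))$.
\end{lemma}
\begin{proof}
The weight update costs $O(qn)$. Each of the $q$ trials has the following costs.
\begin{itemize}
\item Sampling by prefix sums and binary search takes $O(n+N\log n)$. This is $O(\epsilon^{-1}(n+d^2))$, because $d\log n\le d^2+\log^2n$.
\item At most $N$ rows contribute to $S$, so $S$ is a sum of $\lceil N/d\rceil$ products of $d\times d$ matrices. Computing $S$ and $S^+$ thus takes $O(\epsilon^{-1}d^\omega)$.
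\item Computing $Y$ from right to left, and then $AY$ and all $y_i$, takes $O(s(\nnz(A)+d^2))$.
\item For the range tests, follow \cite{CLM15} and form $z=g-SS^+g$ for a fresh standard Gaussian $g\in\R^d$. This is a standard Gaussian in $\ker S$. Almost surely, $a_i^\top z=0$ holds exactly for those $a_i$ in $\range(S)$. Computing $Az$ takes $O(\nnz(A)+d^2)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Sampling and Sketching}\label{sub:trial}

The next two lemmas concern one call \textsc{Trial}$(w)$ with a fixed positive vector $w$. The first adapts the argument of \cite[Theorem~1]{CLM15} to weights and to subsets of rows.

\begin{lemma}[Sampling]\label{lem:sample}
For every $I\subseteq[n]$,
\[
\E\Big[\sum_{i\in I}\frac{w_i}{1+r_i(S)}\Big]\le\frac{\rank(A_I)}N\,\|w\|_1.
\]
\end{lemma}
\begin{proof}
Let $i_1,\dots,i_N$ be the sampled indices, and let $i_0$ be one more independent draw. Put $M:=\sum_{l=0}^Na_{i_l}a_{i_l}^\top$, and let $M_I$ be the sum of those terms with $i_l\in I$. Then
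\begin{align*}
\E\Big[\sum_{i\in I}\frac{w_i/\|w\|_1}{1+r_i(S)}\Big]
=\E\big[\mathbf 1[i_0\in I]\cdot a_{i_0}^\top M^+a_{i_0}\big]
=\frac{\E[\tr(M^+M_I)]}{N+1}
\le\frac{\rank(A_I)}{N+1},
\end{align*}
where the first step is Part 3 of Lemma~\ref{lem:r}, and the second is the symmetry of $i_0,\dots,i_N$. For the last step, $0\preceq M_I\preceq M$ implies that $(M^+)^{1/2}M_I(M^+)^{1/2}$ has eigenvalues in $[0,1]$, and its rank is at most $\rank(A_I)$.
\end{proof}

\begin{lemma}[Sketching]\label{lem:sketch}
For every $i\in[n]$, we have $m_i>0$ almost surely, and
\[
\E[m_i\mid c]\le\frac1{1+r_i(S)},\qquad\E[1/m_i\mid c]\le\frac{1+r_i(S)}{1-2/s}.
\]
\end{lemma}
\begin{proof}
Fix $c$ and write $r=r_i(S)$. If $a_i\notin\range(S)$, then $r=0$ and $m_i=1$, and the claims hold. Otherwise $Y^\top a_i=G^\top u$, where $u=\diag(c)^{1/2}AS^+a_i$ has $\|u\|_2^2=a_i^\top S^+SS^+a_i=1/r$. Hence $y_i=\xi/r$ with $\xi$ as in Fact~\ref{fac:chi}, and
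\[
m_i=\frac\xi{\xi+r},\qquad\frac1{m_i}=1+\frac r\xi.
\]
The first expression is concave in $\xi$, so Jensen's inequality gives the first bound. The second has mean $1+r/(1-2/s)\le(1+r)/(1-2/s)$.
\end{proof}

\subsection{Telescoping Lemma}\label{sub:tele}

Write $S_{k,j}:=H(c_{k,j})$. We collect all the sketching errors of row $i$ in
\[
Z_i:=\prod_{k=1}^T\prod_{j=1}^q\frac1{m_{k,j,i}\,(1+r_i(S_{k,j}))}.
\]

\begin{lemma}[Telescoping]\label{lem:tele}
For every $i\in[n]$:
\begin{itemize}
\item Part 1. $\prod_{k,j}(1+r_i(S_{k,j}))=1/(w_{T,i}^qZ_i)$.
\item Part 2. $\E[Z_i]\le(1-2/s)^{-qT}$.
\item Part 3. $\E[w_{T,i}^q]\le(n/d)^q(d/N)^{qT}$.
\end{itemize}
\end{lemma}
\begin{proof}
The updates telescope to $w_{T,i}^q=\prod_{k,j}m_{k,j,i}$, which gives Part 1.

For Part 2, reveal the trials one at a time. By Lemma~\ref{lem:sketch}, each factor of $Z_i$ has mean at most $(1-2/s)^{-1}$ given the earlier trials.

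For Part 3, condition on the first $k-1$ iterations. For any $I\subseteq[n]$,
\begin{align*}
\E\Big[\Big(\sum_{l\in I}w_{k,l}\Big)^q\Big]
&\le\E\Big[\prod_{j=1}^q\sum_{l\in I}w_{k-1,l}\,m_{k,j,l}\Big]\\
&=\prod_{j=1}^q\E\Big[\sum_{l\in I}w_{k-1,l}\,m_{k,j,l}\Big]\\
&\le\Big(\frac{\rank(A_I)}N\,\|w_{k-1}\|_1\Big)^q,
\end{align*}
where the first step is H\"older's inequality, the second is independence of the $q$ trials, and the third combines Lemmas~\ref{lem:sketch} and~\ref{lem:sample}. Taking $I=[n]$ for $k=1,\dots,T-1$ gives $\E[\|w_{T-1}\|_1^q]\le n^q(d/N)^{q(T-1)}$. Taking $I=\{i\}$ for $k=T$ gives $\E[w_{T,i}^q]\le N^{-q}\E[\|w_{T-1}\|_1^q]$. Together these prove Part 3.
\end{proof}

\subsection{Correctness of Input-Sparsity Algorithm}\label{sub:correct}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:correct}
For every integer $q\ge1$, the output $v$ is a $(1+\epsilon)$-approximation with probability at least $1-\delta$.
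\end{theorem}
\begin{proof}
Each $c_{k,j}$ sums to $N$, so $v$ sums to $d$. By Markov's inequality and a union bound, with probability at least $1-\delta$ none of the $2n$ variables $Z_i$ and $w_{T,i}^q$ exceeds $2n/\delta$ times its mean. On this event, Parts 2 and 3 of Lemma~\ref{lem:tele} give, for all $i$,
\begin{align}\label{eq:markov}
w_{T,i}^qZ_i\le e^{q\Lambda}\Big(\frac{d/N}{1-2/s}\Big)^{qT},
\end{align}
because $e^{q\Lambda}=(n/d)^q(2n/\delta)^2$. Now $\frac NdH(v)$ is the average of the $qT$ matrices $S_{k,j}$. Hence
\begin{align*}
1+\frac Nd\,r_i(H(v))
&\ge\frac1{qT}\sum_{k,j}(1+r_i(S_{k,j}))\\
&\ge(w_{T,i}^qZ_i)^{-1/(qT)}\\
&\ge\frac Nd\,(1-2/s)\,e^{-\Lambda/T},
\end{align*}
where the first step is Part 1 of Lemma~\ref{lem:r}, the second is the AM--GM inequality with Part 1 of Lemma~\ref{lem:tele}, and the third is Eq.~\eqref{eq:markov}. Multiplying by $d/N$ and using Eq.~\eqref{eq:param},
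\[
r_i(H(v))\ge1-\frac2s-\frac\Lambda T-\frac dN\ge1-\frac\epsilon2\ge\frac1{1+\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:correct} and Lemma~\ref{lem:round} give \eqref{eq:round}, and Lemma~\ref{lem:time} gives the cost of an iteration. For $q=1$ we have $T=O(\epsilon^{-1}\log(n/\delta))$, which proves the second pair of bounds.

For the first pair, take $q=\lceil\log(2d/\delta)\rceil$. Since $\log(2n/\delta)=\log(n/d)+\log(2d/\delta)$, we get $\Lambda\le3\log(n/d)+2$. So $T=O(\epsilon^{-1}\log(n/d))$ whenever $n\ge2d$. If $n<2d$, run Algorithm~\ref{alg:exact} instead. Its iterations then cost $O(d^\omega)$ by Fact~\ref{fac:la}, and Lemma~\ref{lem:exact} below gives its correctness and iteration count.
\end{proof}

\section{Analysis of Small Treewidth Algorithm}\label{sec:tw}

We first bound the cost of an exact iteration, using the recurrence of \cite{TFC73,ET75}.

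\begin{lemma}[Running time of Algorithm~\ref{alg:exact}]\label{lem:twtime}
With $F$ and $\tau\ge1$ as in Section~\ref{sub:tw}, an iteration takes time $O(n\tau^2)$.
\end{lemma}
\begin{proof}
Call a matrix position an \emph{$F$-position} if it is diagonal or an edge of $F$. We claim that if $M\succ0$ vanishes outside the $F$-positions, then the entries of $M^{-1}$ at the $F$-positions can be found in time $O(d\tau^2)$. This is clear for $d=1$. For $d>1$ write
\[
M=\begin{pmatrix}\alpha&b^\top\\b&C\end{pmatrix},\qquad
X:=\Big(C-\frac{bb^\top}\alpha\Big)^{-1},\qquad
M^{-1}=\begin{pmatrix}1/\alpha+b^\top Xb/\alpha^2&-b^\top X/\alpha\\-Xb/\alpha&X\end{pmatrix}.
\]
The vector $b$ is supported on the set $K$ of neighbors of vertex $1$, a clique of size at most $\tau$. So the positive definite matrix $C-bb^\top/\alpha$ vanishes outside the $F$-positions, and is obtained by changing $O(\tau^2)$ entries of $C$ in place. Recursion on $F$ minus vertex $1$ gives $X$ at its $F$-positions, which include $K\times K$. The entries still needed involve only $b^\top Xb$ and $(Xb)_l$ for $l\in K$. These take $O(\tau^2)$ more operations, which proves the claim.

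The support of each $a_i$ is a clique of $F$, so it has size at most $\tau+1$. Thus $H(w)$ vanishes outside the $F$-positions and is formed in time $O(n\tau^2)$. Each $a_i^\top H(w)^{-1}a_i$ uses $O(\tau^2)$ entries of $H(w)^{-1}$, all at $F$-positions. Since $d\le n$, the lemma follows.
\end{proof}

The next lemma is \cite[Theorem~3.2]{CCLY19}. Concavity of $r_i$ replaces the Hessian computation used there.

\begin{lemma}[Correctness of Algorithm~\ref{alg:exact}]\label{lem:exact}
For every $A$, Algorithm~\ref{alg:exact} returns a $(1+\epsilon)$-approximation after at most $2\epsilon^{-1}\log(n/d)$ iterations.
\end{lemma}
\begin{proof}
The count follows from $\log(1+\epsilon)\ge\epsilon/2$. Define $w_T$ by one more update. All weights stay positive, so every $H(w_k)$ is invertible. Every $w_k$ sums to $d$, because for $k\ge1$ its sum is $\tr(H(w_{k-1})^{-1}H(w_{k-1}))$. Hence $v$ sums to $d$. Also $w_{k+1,i}=w_{k,i}/r_i(H(w_k))\le1$, since $H(w_k)\succeq w_{k,i}a_ia_i^\top$. Therefore
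\[
r_i(H(v))\ge\frac1T\sum_{k=0}^{T-1}\frac{w_{k,i}}{w_{k+1,i}}\ge\Big(\frac{w_{0,i}}{w_{T,i}}\Big)^{1/T}\ge\Big(\frac dn\Big)^{1/T}\ge\frac1{1+\epsilon},
\]
where the steps use, in order, concavity, AM--GM, the bound $w_{T,i}\le1$, and the choice of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Combine Lemmas~\ref{lem:twtime}, \ref{lem:exact} and~\ref{lem:round}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Computing the John Ellipsoid in nearly input-sparsity time does not require an accurate simulation of the fixed-point iteration. When the output is built from the samples themselves, it suffices that the total weight shrinks at the right rate in expectation, and symmetry guarantees this. Each sample then needs only $O(d/\epsilon)$ rows, which accounts for the factor $1/\epsilon$ saved in the $d^\omega$ term.

\appendix
\section{Related Works}\label{sec:related}

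\paragraph{Fast John Ellipsoid computation.} The exact iteration is Titterington's multiplicative algorithm for D-optimal design~\cite{Tit76}; see \cite{Tod16} for the classical methods. Woodruff and Yasuda~\cite{WY24} speed it up on dense inputs, relying on the analysis of \cite{CCLY19}, leverage score sampling and fast rectangular matrix multiplication. Chu and Li~\cite{CL26} recover the convergence rate of the exact iteration through mirror descent. Li, Yu, Jiang, Gao and Han~\cite{LYJ26} obtain a much better dependence on $\epsilon$ for nondegenerate instances, using exact scores and an instance-dependent setup phase.

\paragraph{Sampling and sketching.} The analysis of \cite{CCLY19} tolerates $(1\pm\epsilon)$-accurate leverage scores supplied by a black box, as used for Lewis weights in \cite{JLS22}. The standard such routine applies $\widetilde O(\epsilon^{-2})$ sketch vectors per iteration, so this route does not give the $\epsilon^{-1}\nnz(A)$ term of \cite{CLS25}. In \cite{CLM15}, the exchangeability bound supplies overestimates for a later round of leverage score sampling, which is analyzed by matrix concentration. Algorithm~\ref{alg:main} has no such round. G\"artner and Welzl~\cite{GW01} treat the corresponding symmetry argument for Clarkson-type algorithms.

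\end{document}
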